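\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{proposition}[tm]{Proposition}
\newtheorem{remark}[tm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title[Volatility estimation from a view point of holography]{Volatility estimation from a view point of holography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G05; Secondary 62C20, 62G20.}
\keywords{volatility estimation, microstructure noise, SIML method, likelihood function, minimax lower bound.}

\begin{abstract}
We determine how accurately the integrated volatility can be estimated by an arbitrary function of a Kunitomo--Sato likelihood. We assume equidistant observations, independent Gaussian noise of known variance, no drift, and a deterministic spot variance bounded by $|t-\tau|^{-\gamma}$, where $\tau\in(0,1)$ and $\gamma\in(1/2,1)$ are known. First, for the likelihood adjusted for the initial noise, the optimal rate is $n^{-2(1-\gamma)/(5-2\gamma)}$. Second, for the unadjusted likelihood, whose SIML estimator is inconsistent, the optimal rate is strictly faster: it is $n^{-\min\{1/4,\,2(1-\gamma)/(4-\gamma)\}}$, up to a logarithm at $\gamma=4/7$. This gain disappears if the initial noise is removed. Third, for bounded volatility, the unadjusted likelihood with initial noise estimates every Lipschitz-weighted integrated volatility at the rate $n^{-1/4}$, whereas the adjusted one admits no consistent estimator for any non-constant weight.
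\end{abstract}

\maketitle

\section{Introduction}

\subsection{Likelihood functions under the initial noise}

When a diffusion is observed $n$ times with microstructure noise, its integrated volatility can be estimated at best at the rate $n^{-1/4}$, as was shown by A.~Gloter and J.~Jacod \cite{GJ}. Many estimators are derived from the Gaussian likelihood that would be correct if the volatility $\sigma$ were constant. The separating information maximum likelihood (SIML, for short) estimator of N.~Kunitomo and S.~Sato is one of them (see \cite{KSK}), and we call such a function a KS likelihood.

J.~Akahori, R.~Namba and A.~Watanabe \cite{ANW} observed that the SIML estimator, which uses a cosine basis, loses its consistency when the initial observation is noisy. They adjusted the likelihood for this noise, which leads to a sine basis, and they suggested developing the likelihood approach further. For continuous volatility with suitable regularity, R.~Okamoto \cite{O} has since proved that the adjusted estimator is consistent and asymptotically normal, with rates approaching $n^{-1/4}$ after a bias correction. The maximizer of the whole adjusted likelihood had been studied by D.~Xiu \cite{X}. It has the rate $n^{-1/4}$, but its asymptotic variance contains $\int\sigma^4$, whereas the efficiency bound of M.~Rei\ss\ \cite{R} contains only $\int\sigma^3$. See \cite{CP} for a comparison.

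In the present paper, we ask how far the approach can be improved if \emph{every} function of the likelihood is allowed as an estimator. We work in a Gaussian model whose spot variance is bounded by $|t-\tau|^{-\gamma}$, with $\tau$ and $\gamma\in(1/2,1)$ known. This permits a burst of volatility at a scheduled time (cf.\ \cite{COR}). The optimal rates turn out to be $n^{-r}$ with the following exponents, up to a logarithmic factor where the two entries of a minimum coincide.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c}
available information & $r$\\ \hline
adjusted likelihood & $\frac{2(1-\gamma)}{5-2\gamma}$\\
unadjusted likelihood, no initial noise & $\frac{2(1-\gamma)}{5-2\gamma}$\\
unadjusted likelihood, with initial noise & $\min\big\{\frac14,\frac{2(1-\gamma)}{4-\gamma}\big\}$\\
all observations & $\min\big\{\frac14,\frac{1-\gamma}{2-\gamma}\big\}$
\end{tabular}
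\end{center}

Our main result is the third line, which is strictly better than the first two for every $\gamma\in(1/2,1)$. The noise that makes the SIML estimator inconsistent thus improves the best rate obtainable from the SIML likelihood, and the adjustment gives this improvement up. The rate $n^{-1/4}$ is lost beyond $\gamma=1/2$, $4/7$ and $2/3$, respectively. These are the integrability thresholds of $\sigma^4$, $\sigma^{7/2}$ and $\sigma^3$. The first and the last are suggested by the variances in \cite{X} and \cite{R}. To our knowledge, neither the intermediate one nor the benefit of the initial noise has appeared before. We also exhibit the benefit for bounded volatility, in the problem of weighted integrated volatility posed in \cite[Section 2.1]{ANW}.

The reason is as follows. A KS likelihood retains only the squares of the trigonometric coefficients $\xi_l$ of the returns. The initial noise adds almost the same number $b$ to all the relevant cosine coefficients, and $(b+\xi_l)^2$ contains the term $2b\xi_l$, which remembers the sign of $\xi_l$. This is D.~Gabor's principle of holography \cite{G}, and adding a known reference to a signal is an established device in phase retrieval \cite{HES,BSLLC}. In our problem the reference is unknown, and at high frequencies it is much weaker than the remaining noise. We extract its contribution by applying the convolution of P.~Malliavin and M.~E.~Mancino \cite{MM} to the \emph{squared} coefficients.

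Section \ref{sec:KS} gives the setting and the theorems, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:plain} constructs the estimators that make no use of the initial noise, and Section \ref{sec:holo} constructs those that do. Section \ref{sec:conc} is a concluding remark.

\section{The KS likelihood functions}\label{sec:KS}

\subsection{The Problem}

Let $W$ be a one-dimensional Wiener process and $X_0$ a constant. We observe
\[
Y_k=X_{k/n}+v_k,\quad k=0,\dots,n,\qquad X_t=X_0+\int_0^t\sigma(s)\dd W_s,
\]
where $c=\sigma^2$ is deterministic. The $v_k$ are independent $N(0,\nu)$ variables, independent of $W$, and $\nu>0$ is known. We also consider the variant in which $v_0=0$, and say so when we do.

For known $\tau\in(0,1)$ and $\gamma\in(1/2,1)$, we put
\[
\omega(t)=|t-\tau|^{-\gamma},\qquad
\mathcal C_\gamma=\{c:0\le c\le\omega\},\qquad
\mathcal C_0=\{c:0\le c\le1\}\subset\mathcal C_\gamma .
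\]
The quantity of interest is $V=\int_0^1c(t)\dd t$.

Let $Z_n$ be a statistic. We call $r_n$ an \emph{upper rate} for $Z_n$ on a class if there are measurable $T_n$ such that $T_n(Z_n)-V=O_P(r_n)$, uniformly over the class. We call $r_n$ a \emph{lower rate} if, for some $\delta>0$,
\[
\liminf_{n\to\infty}\ \inf_{T}\ \sup_c\ \mathbf P_c\big(|T(Z_n)-V|\ge\delta r_n\big)>0 ,
\]
where the infimum is over all measurable $T$. A sequence with both properties is the \emph{optimal rate}.

\subsection{The cosine and the sine likelihoods}

We treat two bases at once:
\begin{align*}
&\text{cosine:}&&N=n+\tfrac12,&&t_k=(k-\tfrac12)/N,&&\lambda_l=l-\tfrac12,&&\phi_l(t)=\sqrt2\cos(\pi\lambda_lt);\\
&\text{sine:}&&N=n+1,&&t_k=k/N,&&\lambda_l=l,&&\phi_l(t)=\sqrt2\sin(\pi\lambda_lt).
\end{align*}
In both cases $t_k\in[(k-1)/n,k/n]$, and
\begin{equation}\label{three}
\phi_{l+h}(t)+\phi_{l-h}(t)=2\cos(\pi ht)\phi_l(t).
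\end{equation}
With $\Delta Y_k=Y_k-Y_{k-1}$ and $\Delta X_k=X_{k/n}-X_{(k-1)/n}$, we set
\[
z_l=\sum_{k=1}^n\phi_l(t_k)\Delta Y_k,\qquad
u_l=\sum_{k=1}^n\phi_l(t_k)\Delta X_k,\qquad
a_l=4N\sin^2\frac{\pi\lambda_l}{2N}\asymp\frac{l^2}{n}
\]
for $l=1,\dots,n$. The matrix $(N^{-1/2}\phi_l(t_k))$ is orthogonal. It diagonalizes the covariance matrix of $(v_k-v_{k-1})_k$, with eigenvalues $\nu a_l/N$, provided that $v_0$ is omitted in the cosine case \cite[Sections 2.4 and 4.1]{ANW}. Hence
\begin{equation}\label{decomp}
z_l=b_l+u_l+e_l,\qquad
b_l=\begin{cases}-\sqrt2\,v_0\cos\dfrac{\pi\lambda_l}{2N}&\text{(cosine)},\\[2mm] 0&\text{(sine)},\end{cases}
\end{equation}
where the $e_l\sim N(0,\nu a_l)$ are independent of each other and of $(b_l,u_l)_l$.

Up to a rescaling of its argument and an additive constant, the KS log-likelihood is
\[
L_n(\theta)=-\frac12\sum_{l=1}^n\left\{\log(\theta+\nu a_l)+\frac{z_l^2}{\theta+\nu a_l}\right\},\qquad\theta>0 .
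\]
The cosine likelihood is the original one, and the sine likelihood is the adjusted one of \cite{ANW}. Since the $a_l$ are distinct, uniqueness of partial fractions shows that knowing the function $L_n$ is the same as knowing the \emph{periodogram} $(z_l^2)_{l\le n}$.

\subsection{The optimal rates}

\begin{tm}\label{main}
Let $1/2<\gamma<1$. The following hold on $\mathcal C_\gamma$.
\begin{enumerate}[{\bf (a)}]
\item For the sine likelihood, and for the cosine likelihood when $v_0=0$, the optimal rate is $n^{-2(1-\gamma)/(5-2\gamma)}$.
\item For the cosine likelihood with $v_0\sim N(0,\nu)$, the optimal rate is
\[
\max\{n^{-1/4},\,n^{-2(1-\gamma)/(4-\gamma)}\},\qquad\gamma\ne4/7 .
\]
\item For the whole sample $(Y_0,\dots,Y_n)$, the optimal rate is
\[
\max\{n^{-1/4},\,n^{-(1-\gamma)/(2-\gamma)}\},\qquad\gamma\ne2/3 .
\]
\end{enumerate}
At the excluded value in {\bf (b)} or {\bf (c)}, $n^{-1/4}$ is a lower rate and $n^{-1/4}\log n$ is an upper rate.
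\end{tm}

In the next theorem, $V$ is replaced by $V(f)=\int_0^1f(t)c(t)\dd t$.

\begin{tm}\label{weighted}
The following hold on $\mathcal C_0$.
\begin{enumerate}[{\bf (a)}]
\item Let $f\in L^1[0,1]$ not be almost everywhere constant. There are two smooth positive functions $c_\pm\in\mathcal C_0$ such that no estimator of $V(f)$ based on the sine likelihood is consistent at both. The same holds for the cosine likelihood when $v_0=0$.
\item If $f$ is Lipschitz and $v_0\sim N(0,\nu)$, then $n^{-1/4}$ is an upper rate for estimating $V(f)$ from the cosine likelihood.
\end{enumerate}
\end{tm}

\begin{remark}
There is no conflict with the data processing inequality. The initial noise is added before the coefficients are squared, so the new periodogram is not a randomization of the old one.
\end{remark}

Throughout, $n$ is large, $\|\cdot\|$ is the norm of $L^2(\mathbf P)$, and $C$ denotes constants that do not depend on $n$, on $c$, or on the bandwidths.

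\section{Limits of the KS likelihood approach}\label{sec:lower}

\subsection{Lower bounds for the integrated volatility}

We write $\mathrm{Hel}^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$ for the squared Hellinger distance. It is subadditive over independent coordinates, and $\mathrm{Hel}$ bounds the total variation distance \cite[Section 2.4]{T}. The next lemma expresses the well-known degeneracy of a symmetric Gaussian mixture (cf.\ \cite{C}).

\begin{lemma}\label{fold}
If $e\sim N(0,\theta)$, then the laws of $(x+e)^2$ and $(y+e)^2$ satisfy $\mathrm{Hel}\le|x^2-y^2|/\theta$.
\end{lemma}

\begin{proof}
We may assume $\theta=1$ and $0\le x\le y$. Observing $(x+e)^2$ is equivalent to observing $Z\sim\frac12N(x,1)+\frac12N(-x,1)$. The score is $Z\tanh(xZ)-x$, so the Fisher information satisfies
\[
I(x)=\E[Z^2\tanh^2(xZ)]-x^2\le x^2(2+6x^2+x^4).
\]
Also $I(x)\le1$, which is the information in $x+e$. Thus $I(x)\le9x^2$ for all $x$, and $\mathrm{Hel}\le\frac12\int_x^y\sqrt{I}\le\frac34(y^2-x^2)$.
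\end{proof}

\begin{proposition}
The lower bounds in Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
Let $1/n\le p\le1-\tau$, $E=[\tau,\tau+p]$ and $s=p^{1-\gamma}$. The functions $c_1=p^{-\gamma}1_E$ and $c_0=c_1/2$ belong to $\mathcal C_\gamma$, and their integrals differ by $s/2$. Under $c_1$ we may write
\[
u_l=p^{-\gamma/2}\int_E\phi_l(t_{\lceil nt\rceil})\dd W_t=u_l'+u_l'' ,
\]
where $u_l'$ is obtained by projecting the integrand, in $L^2(E)$, on the span of $1$ and $t\mapsto t_{\lceil nt\rceil}$. The Gaussian vectors $u'$ and $u''$ are independent. Since $|t_{\lceil nt\rceil}-\tau|\le2p$ on $E$, Taylor's formula at $\tau$ gives
\[
\|u_l'\|^2\le2s,\qquad\|u_l''\|^2\le Cs\min\{1,(lp)^4\}.
\]
Consider the three signals
\[
u^1=u'+u'',\qquad u^*=u'/\sqrt2+u'',\qquad u^0=(u'+u'')/\sqrt2 .
\]
The first and the last correspond to $c_1$ and $c_0$. The vector $u'$ is a linear function of at most two standard normal variables. Hence the total variation distance between the laws of $u^1$ and $u^*$ is at most that between $N(0,I_2)$ and $N(0,I_2/2)$, which is $1/4$.

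To compare $u^*$ with $u^0$, we condition on $u'$, $u''$ and $(b_l)$. By \eqref{decomp} and Lemma \ref{fold}, the two conditional laws of the periodogram satisfy
\begin{align*}
\E[\mathrm{Hel}^2]
&\le\sum_l\frac{\E[(u_l^*-u_l^0)^2(2b_l+u_l^*+u_l^0)^2]}{\nu^2a_l^2}\\
&\le Cs\Big(s+\max_l\|b_l\|^2\Big)\sum_l\min\{1,(lp)^4\}\frac{n^2}{l^4}.
\end{align*}
The last sum is at most $Cn^2p^3$. We obtain the bound $Cn^2p^{5-2\gamma}$ in case (a), and $Cn^2p^{4-\gamma}$ in case (b). The whole sample is equivalent to $(v_0,z)$ in the cosine basis. For it, the same conditioning gives
\[
\E[\mathrm{Hel}^2]\le\sum_l\frac{\|u_l^*-u_l^0\|^2}{4\nu a_l}\le Csnp=Cnp^{2-\gamma}.
\]

Take $p$ to be a small multiple of $n^{-2/(5-2\gamma)}$, $n^{-2/(4-\gamma)}$ or $n^{-1/(2-\gamma)}$, respectively, so that $\E[\mathrm{Hel}^2]\le1/16$. The laws of the available statistic under $c_0$ and $c_1$ are then within $1/2$ in total variation. Under one of them, any estimator has an error of at least $s/4$ with probability at least $1/4$. This gives the three $\gamma$-dependent rates.

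The bound $n^{-1/4}$ is classical \cite{GJ}. For constant $c$, the cosine variables $z_l-b_l$ are independent $N(0,cN/n+\nu a_l)$. The Kullback--Leibler divergence between $c=1$ and $c=1-\delta n^{-1/4}$ is therefore at most $C\delta^2n^{-1/2}\sum_l(1+l^2/n)^{-2}\le C\delta^2$, and we take $\delta$ small.
\end{proof}

\subsection{Inconsistency for the weighted integrated volatility}

\begin{proof}[Proof of Theorem \ref{weighted} (a)]
Choose $j\ge1$ with $\int_0^1f(t)\cos(\pi jt)\dd t\ne0$, and put $c_\pm(t)=\frac12\pm\frac14\cos(\pi jt)$. The two values of $V(f)$ differ. Let $G$ be the matrix of multiplication by $(\cos\pi jt_k)_k$ in our orthonormal basis. Since $N\|\Delta X_k\|^2=c_\pm(t_k)+O(1/n)$, the covariance matrix of the centered Gaussian vector $z$ is
\[
\Sigma_\pm=\tfrac12I_n+\nu\,\mathrm{diag}(a_l)\pm\tfrac14G,
\]
up to a matrix of Hilbert--Schmidt norm $O(n^{-1/2})$. Moreover $\Sigma_\pm\ge I_n/4$.

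By \eqref{three}, $G$ agrees with $G^\circ=(\frac121_{\{|l-l'|=j\}})$ outside $2j$ rows, so $\|G-G^\circ\|_{\rm HS}\le C$. The matrix $D=\mathrm{diag}((-1)^{\lfloor l/j\rfloor})$ satisfies $DG^\circ D=-G^\circ$. Hence $\Lambda=D\Sigma_+D-\Sigma_-$ has bounded Hilbert--Schmidt norm. The symmetrized Kullback--Leibler divergence between $Dz$ under $c_+$ and $z$ under $c_-$ equals
\[
\tfrac12\mathrm{tr}\big(\Sigma_-^{-1}\Lambda(D\Sigma_+D)^{-1}\Lambda\big)\le8\|\Lambda\|_{\rm HS}^2\le C .
\]
As $Dz$ and $z$ have the same periodogram, the divergence between the two laws of the periodogram is bounded. Their total variation distance stays away from $1$ \cite[Section 2.4]{T}, which excludes consistency at both.
\end{proof}

\section{Estimators that do not use the initial noise}\label{sec:plain}

\subsection{Covariances of the coefficients}

Put $\mu_k=\int_{(k-1)/n}^{k/n}c$ and $\rho(j)=\sum_k\mu_k\cos(\pi jt_k)$, so that $\rho(0)=V$. The covariance matrix $S$ of $u$ has bounded entries, and
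\[
S_{ll'}=\rho(l-l')+R_{ll'},\qquad R_{ll'}=\pm\rho(\lambda_l+\lambda_{l'}),
\]
with the sign $+$ for the cosine basis and $-$ for the sine basis. We write $\xi=u+e$. Its covariance matrix is $\Sigma=S+\nu\,\mathrm{diag}(a_l)$.

Fix an integer $m$ with $\sqrt n\le m\le n/5$. All frequency indices below lie in $[1,5m]$, and matrices are restricted accordingly. We set
\[
\alpha=m^2/n,\qquad\eta=\eta_m=m^{\gamma-1},\qquad
\varepsilon=\varepsilon_m=m^{-\min\{1/2,\,4(1-\gamma)/3\}}.
\]
Note that $\alpha\ge1$, $a_l\le C\alpha$, $m^{-1/2}\le\min\{\eta,\varepsilon\}$ and $\eta^2\le\eta^{3/2}\le\varepsilon$.

We shall use the bound for geometric sums in the following form. If $\lambda$ runs over at most $L$ consecutive integers or half-integers and $s,t\in[0,1]$, then
\begin{equation}\label{geom}
\Big|\sum_\lambda e^{i\pi\lambda(s\pm t)}\Big|\le\frac{CL}{1+L|s-t|}.
\end{equation}
For $L\le Cn$, moving $s$ or $t$ by $1/n$ changes the right-hand side by a bounded factor.

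\begin{lemma}\label{cov}
For $1\le H\le2n$, we have $\sum_{|j|\le H}\rho(j)^2\le CH^{2\gamma-1}$ and $\sum_{|j|\le H}|\rho(j)|\le CH^\gamma$. For $1\le H\le m$, we have
\begin{gather}
\max_l\sum_kS_{lk}^2\le Cm\eta^2,\qquad\|S\|_{\rm op}\le Cm\eta,\qquad\max_h\sum_lR_{l,l+h}^2\le Cm\eta^2,\label{S1}\\
\sum_{|l-k|\le2H}|S_{lk}|\le CmH^\gamma,\qquad\sum_{l,k}|S_{lk}|^3\le Cm^2\varepsilon^2.\label{S2}
\end{gather}
For every interval $I$ of indices and every $h$,
\begin{equation}\label{S3}
\Big|\frac1m\sum_{l\in I}R_{l,l+h}\Big|\le Cm^{-1/2},\qquad
\Big\|\frac1m\sum_{l\in I}\xi_l\Big\|^2\le\frac{C\alpha}m .
\end{equation}
\end{lemma}

\begin{proof}
Since $1/2<\gamma<1$, we have $\int_{\mathbb R}\omega(t)\omega(t+x)\dd t=C|x|^{1-2\gamma}$. By \eqref{geom},
\[
\sum_{|j|\le H}\rho(j)^2\le CH\iint\frac{\omega(s)\omega(t)}{1+H|s-t|}\dd s\dd t
\le CH\int_{\mathbb R}\frac{|x|^{1-2\gamma}}{1+H|x|}\dd x\le CH^{2\gamma-1}.
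\]
The Cauchy--Schwarz inequality now gives the bound on $\sum|\rho(j)|$. Taking $H=10m$ gives \eqref{S1}, where the operator norm is bounded by the largest absolute row sum. The first sum in \eqref{S2} is at most $C(mH^\gamma+Hm^\gamma)\le CmH^\gamma$.

Define $q\ge3$ by $1/q=\min\{1/3,\,8(1-\gamma)/9\}$, and let $q'$ be its conjugate exponent. Then $\omega\in L^{q'}[0,1]$. We have $|\rho(j)|\le|\sum_k\mu_ke^{i\pi jk/N}|$, so the Hausdorff--Young inequality on the cyclic group of order $2N$ yields
\[
\Big(\sum_{|j|\le2n}|\rho(j)|^q\Big)^{1/q}\le Cn^{1/q}\Big(\sum_k\mu_k^{q'}\Big)^{1/q'}\le C\|\omega\|_{L^{q'}}.
\]
By H\"older's inequality, $\sum_{|j|\le10m}|\rho(j)|^3\le Cm^{1-3/q}=Cm\varepsilon^2$. This completes \eqref{S2}.

Finally, by summing geometric series, the first quantity in \eqref{S3} is at most
\[
C\int_0^1\frac{\omega(t)\dd t}{1+m\min\{t,1-t\}}\le\frac{C\log m}m,
\]
and the second is at most $C\int_0^1\omega(t)(1+mt)^{-2}\dd t+C\alpha/m\le C\alpha/m$. Here we used that $\omega$ is integrable, and bounded near $0$ and $1$.
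\end{proof}

We denote Wick products by $\wick{\cdots}$; for instance, $\wick{\xi_l\xi_k}=\xi_l\xi_k-\Sigma_{lk}$. The isometry for Wick products (see \cite[Chapters 3 and 4]{J}) and the fact that symmetrization does not increase a tensor norm give, for deterministic $D$,
\begin{equation}\label{iso}
\Big\|\sum_{l,l'}D_{ll'}\wick{\xi_l^i\xi_{l'}^j}\Big\|^2
\le(i+j)!\sum_{l,l',k,k'}|D_{ll'}D_{kk'}|\,|\Sigma_{lk}|^i|\Sigma_{l'k'}|^j .
\end{equation}

\begin{lemma}\label{diag}
If $(x_l)$ is deterministic and $\sum_lx_l^2\le\eta^2/m$, then for every $h$,
\[
\Big\|\sum_lx_l\xi_l\Big\|^2+\Big\|\sum_lx_l\wick{\xi_l\xi_{l+h}}\Big\|^2\le C\Big(\varepsilon^2+\frac{\eta^2\alpha^2}m\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{S1}, the first term is at most $C(\eta^2/m)(m\eta+\alpha)$. The symmetric matrix $(|\Sigma_{lk}\Sigma_{l+h,k+h}|)_{l,k}$ has row sums at most $C(m\eta^2+\alpha^2)$. By \eqref{iso}, the second term is therefore at most $C(\eta^2/m)(m\eta^2+\alpha^2)$.
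\end{proof}

\subsection{A localized Malliavin--Mancino convolution}

Let us put
\[
U_m=\frac1m\sum_{m<l\le2m}u_l^2,\qquad
w_l=\frac1{2m}1_{\{2m<l\le4m\}}-\frac1m1_{\{m<l\le2m\}}.
\]
Then $\sum_lw_l=0$ and $\sum_lw_lu_l^2=U_{2m}-U_m$. By \eqref{S1} for the variance and \eqref{S3} for the bias,
\begin{equation}\label{UV}
\|U_m-V\|\le C\eta_m .
\end{equation}
We will estimate the differences $U_{2m}-U_m$ by localizing them at $\tau$.

\begin{lemma}\label{conv}
Let $1\le H\le m$ and $d=H^{\gamma-1/2}m^{-1/2}$. Let $(g_h)_{|h|\le H}$ be an even deterministic sequence with $|g_h|\le K/H$, and put $\check g(t)=\sum_hg_h\cos(\pi ht)$. The constants below may depend on $K$.
\begin{enumerate}[{\rm (i)}]
\item If $\alpha\le16H^\gamma$, then
\[
\Big\|\sum_{l,h}w_lg_h\wick{\xi_l\xi_{l+h}}-\check g(\tau)(U_{2m}-U_m)\Big\|\le Cd .
\]
\item If $\alpha^2\le16H^\gamma$, $i,j\in\{1,2\}$ and $i+j\ge3$, then
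\[
\Big\|\sum_{l,h}w_lg_h\wick{\xi_l^i\xi_{l+h}^j}\Big\|\le C(d+\varepsilon).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D_{l,l+h}=w_lg_h$. For matrices $M,M'$, write
\[
[M,M']=\sum_{l,l',k,k'}|D_{ll'}D_{kk'}M_{lk}M'_{l'k'}|.
\]
The entries of $D$ are at most $C/(mH)$ in absolute value and vanish for $|l-l'|>H$. Hence, by \eqref{S2},
\begin{equation}\label{brackets}
[I,I]\le\frac C{mH}=\frac{Cd^2}{H^{2\gamma}},\qquad
[S,I]+[I,S]\le\frac C{m^2H}\sum_{|l-k|\le2H}|S_{lk}|\le\frac{Cd^2}{H^\gamma}.
\end{equation}

For (ii), insert $|\Sigma_{lk}|^i\le C(|S_{lk}|^i+\alpha^21_{\{l=k\}})$, and the same bound with $j$, in \eqref{iso}. The terms containing $\alpha^2$ contribute at most $Cd^2$, by \eqref{brackets}. For the remaining term, use $|S_{lk}|^i|S_{l'k'}|^j\le C(|S_{lk}|^3+|S_{l'k'}|^3)$. The absolute row and column sums of $D$ are at most $C/m$, so \eqref{S2} bounds this term by $C\varepsilon^2$.

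For (i), replacing $\wick{\xi_l\xi_{l+h}}$ by $\wick{u_lu_{l+h}}$ causes an error whose second moment is at most $C\alpha([S,I]+[I,S])+C\alpha^2[I,I]\le Cd^2$. By \eqref{S3}, $|\E[U_{2m}-U_m]|\le Cd$. In view of \eqref{three}, it remains to bound
\begin{equation}\label{miss}
\sum_{k,k'}\Phi(t_k,t_{k'})\big(\check g(t_{k'})-\check g(\tau)\big)\wick{\Delta X_k\Delta X_{k'}},
\end{equation}
where $\Phi(s,t)=\sum_lw_l\phi_l(s)\phi_l(t)$. By \eqref{geom},
\[
\sum_k\mu_k\Phi(t_k,t)^2\le C\int_0^1\frac{\omega(s)\dd s}{(1+m|s-t|)^2}\le\frac{C\omega(t)}m .
\]
For the last step, split the integral according to whether $|s-\tau|\ge|t-\tau|/2$. Since $|\check g(t)-\check g(\tau)|\le C\min\{1,H|t-\tau|\}$, we also have
\[
\omega(t)\big(\check g(t)-\check g(\tau)\big)^2\le C(|t-\tau|+1/H)^{-\gamma},\qquad t\ne\tau .
\]
The right-hand side varies by a bounded factor on each sampling interval. The second moment of \eqref{miss} is thus at most
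\[
\frac Cm\int_{\mathbb R}|x|^{-\gamma}(|x|+1/H)^{-\gamma}\dd x\le Cd^2 .\qedhere
\]
\end{proof}

We now fix the window. For an integer $H$, let $\bar c_H=H^{-1}\sum_{h=1}^H\cos(\pi h\tau)$, which is $O(1/H)$, and define
\begin{equation}\label{window}
g_h=\frac{\cos(\pi h\tau)-\bar c_H}{Z_H}\,1_{\{0<|h|\le H\}},
\end{equation}
where $Z_H$ is chosen so that $\check g(\tau)=1$. Since $0<\tau<1$, we have $Z_H=H+O(1)$. For all $H\ge H_*$, where $H_*$ depends only on $\tau$, it follows that
\begin{equation}\label{gprop}
g_0=0,\qquad\sum_hg_h=0,\qquad\Big|\sum_{h\in I}g_h\Big|\le\frac CH\ \text{ for every interval }I.
\end{equation}
For a sequence $y=(y_l)$, we put
\[
B_{m,H}(y)=\sum_{l,h}w_lg_h\,y_ly_{l+h}.
\]

We also fix the bandwidths. Given $\kappa\in\{1,2\}$ and a fixed integer $H_0\ge H_*$, let
\begin{equation}\label{levels}
m_j=2^j\lceil\sqrt n\,\rceil,\qquad H_j=H_0\lceil4^{\kappa j/\gamma}\rceil,\qquad d_j=H_j^{\gamma-1/2}m_j^{-1/2},
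\end{equation}
and let $J$ be the first index with $H_J>m_J$. Then $(m_j^2/n)^\kappa\le16H_j^\gamma$ and $J=O(\log n)$. From $H_J\asymp m_J$ we get $m_J\asymp n^{\kappa/(2\kappa-\gamma)}=o(n)$. Moreover
\[
d_j\asymp n^{-1/4}\,2^{j\{\kappa(2-1/\gamma)-1/2\}},\qquad
d_J\asymp\eta_{m_J}\asymp n^{-\kappa(1-\gamma)/(2\kappa-\gamma)}.
\]
Therefore
\begin{equation}\label{sum}
r_{n,\kappa}:=\sum_{j=0}^Jd_j\asymp
\begin{cases}
\max\{n^{-1/4},\,n^{-\kappa(1-\gamma)/(2\kappa-\gamma)}\},&\gamma\ne\frac{2\kappa}{4\kappa-1},\\[1mm]
n^{-1/4}\log n,&\gamma=\frac{2\kappa}{4\kappa-1}.
\end{cases}
\end{equation}

\subsection{Attaining the rates in (a) and (c)}

\begin{proposition}
The upper bounds in Theorem \ref{main} {\bf (a)} and {\bf (c)} hold.
\end{proposition}

\begin{proof}
In case (a) we have $z=\xi$. The bias-corrected SIML-type estimator
\[
\widehat U_m=\frac1m\sum_{m<l\le2m}(z_l^2-\nu a_l)
\]
satisfies $\|\widehat U_m-U_m\|^2\le C\alpha^2/m$. By \eqref{UV}, its mean square error is at most $C(m^{2\gamma-2}+m^3/n^2)$. We take $m=\lceil n^{2/(5-2\gamma)}\rceil$.

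In case (c), use the sine basis and $\kappa=1$, and define
\[
\widehat V=\widehat U_{m_0}+\sum_{j<J}B_{m_j,H_j}(z).
\]
Since $g_0=0$ and $\sum_lw_l=0$, the mean of $B_{m_j,H_j}(z)$ is $\sum_{l,h}w_lg_hR_{l,l+h}$, which is $O(d_j)$ by \eqref{S3}. Lemma \ref{conv} (i) gives
\[
\|B_{m_j,H_j}(z)-(U_{m_{j+1}}-U_{m_j})\|\le Cd_j.
\]
The differences telescope, and \eqref{UV} at $m_J$ yields $\|\widehat V-V\|\le Cr_{n,1}$.
\end{proof}

\section{Initial-Noise Assisted Estimator}\label{sec:holo}

We now use the cosine basis and put $b=-\sqrt2\,v_0$. We condition on $v_0$ and assume $1/A\le|b|\le A$. The constants may depend on $A$, and the restriction on $b$ is removed at the end of each proof of a theorem. The estimators are built from
\[
P_l=z_l^2-\nu a_l,\qquad Q_l=z_l^4-6\nu a_lz_l^2+3\nu^2a_l^2,
\]
which are functions of the periodogram. Note that $|b_l-b|\le C\alpha/n$ for $l\le5m$. We write $M=b^2+V$, and a quotient with zero denominator is understood to be $0$.

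\subsection{Recovering the initial noise}

In this subsection $m=m_0=\lceil\sqrt n\,\rceil$, so that $\alpha\le4$. Let $\bar P$ and $\bar Q$ be the averages of $P_l$ and $Q_l$ over $m<l\le2m$. By the method of moments, we estimate $b^2$ and $\rho(h)$ by
\begin{gather*}
\hat q=\sqrt{(3\bar P^2-\bar Q)_+/2},\qquad\hat\rho(0)=\bar P-\hat q,\\
\hat\rho(h)=-\frac1{16\hat q^{\,2}m}\sum_{m<l\le2m}(Q_l-6\bar PP_l)(P_{l+h}-\bar P),\qquad1\le h\le m.
\end{gather*}

\begin{lemma}\label{pilot}
The following hold uniformly on $\mathcal C_\gamma$.
\begin{enumerate}[{\rm (i)}]
\item $\hat q=b^2+O_P(\varepsilon)$ and $\hat\rho(0)=U_m+O_P(\varepsilon)$.
\item If $(x_h)_{h=0}^m$ is deterministic, $\sum_h|x_h|\le1$ and $0<\delta\le1$, then
\[
\mathbf P\Big(\Big|\sum_hx_h\big(\hat\rho(h)-\rho(h)\big)\Big|>\delta\Big)\le\frac{C\eta}{\delta^2}.
\]
On $\mathcal C_0$, the factor $\eta$ can be replaced by $1/m$.
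\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $b_l$ by $b$ changes each polynomial average below by $O(1/n)$ in $L^2$, so we take $z_l=b+\xi_l$.

(i) Expanding in Wick powers, we have
\begin{align}
P_l&=b^2+S_{ll}+2b\xi_l+\wick{\xi_l^2},\label{Pexp}\\
Q_l&=b^4+6b^2S_{ll}+3S_{ll}^2+4(b^3+3bS_{ll})\xi_l\notag\\
&\qquad+6(b^2+S_{ll})\wick{\xi_l^2}+4b\wick{\xi_l^3}+\wick{\xi_l^4}.\notag
\end{align}
Insert $S_{ll}=V+R_{ll}$ and average over $l$. The averages of $R_{ll}$, $R_{ll}^2$ and $\xi_l$ are $O(\varepsilon)$ in $L^2$, by \eqref{S1} and \eqref{S3}. The same holds for $R_{ll}\xi_l$ and $R_{ll}\wick{\xi_l^2}$ by Lemma \ref{diag}, and for $\wick{\xi_l^3}$ and $\wick{\xi_l^4}$ by \eqref{iso} and \eqref{S2}. The average $\Xi$ of $\wick{\xi_l^2}$ satisfies only $\|\Xi\|\le C\eta$, but it cancels to first order. Indeed,
\[
\bar P=M+\Xi+O_P(\varepsilon),\qquad\bar Q=3M^2-2b^4+6M\Xi+O_P(\varepsilon),
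\]
so that
\[
3\bar P^2-\bar Q=2b^4+3\Xi^2+O_P(\varepsilon)=2b^4+O_P(\varepsilon).
\]
Since $|b|\ge1/A$, the first claim follows. The second follows because
\[
P_l=b^2+u_l^2+2b\xi_l+2u_le_l+(e_l^2-\nu a_l)
\]
gives $\bar P=b^2+U_m+O_P(m^{-1/2})$.

(ii) For $1\le h\le m$, let $(Z,Z')$ be Gaussian with means $b$, variances $V$ and covariance $\rho(h)$. We claim that the averages of
\[
P_l,\qquad Q_l,\qquad P_lP_{l+h},\qquad Q_lP_{l+h}
\]
are within $C\eta^{1/2}$, in $L^2$, of $\E[Z^2]$, $\E[Z^4]$, $\E[Z^2Z'^2]$ and $\E[Z^4Z'^2]$. By the Gaussian Poincar\'e inequality, their variances are at most $C\|\Sigma\|_{\rm op}/m\le C\eta$. Integrating out the independent variables $e_l$ turns $P_l$ and $Q_l$ into $(b+u_l)^2$ and $(b+u_l)^4$. The mean of each summand therefore differs from its target by at most $C(|R_{ll}|+|R_{l,l+h}|+|R_{l+h,l+h}|)$. The average of this bound is at most $C\eta$, by \eqref{S1}. This proves the claim.

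The polynomial $F(x)=x^4-6Mx^2$ satisfies $\E[F'(Z)]=-8b^3$ and $\E[F''(Z)]=0$. Gaussian integration by parts gives
\[
\E[F(Z)(Z'^2-M)]=2b\rho(h)\E[F'(Z)]+\rho(h)^2\E[F''(Z)]=-16b^4\rho(h).
\]
Now $\sum_hx_h\hat\rho(h)$ is a function of four statistics, namely $\bar P$, $\bar Q$ and the $x_h$-weighted sums of the last two averages. Each is within $C\eta^{1/2}$ of its target in $L^2$. At the targets the function equals $\sum_hx_h\rho(h)$. It is uniformly Lipschitz in a neighbourhood of fixed radius, since $|b|\ge1/A$. Chebyshev's inequality proves the bound.

On $\mathcal C_0$ we have $\|\Sigma\|_{\rm op}\le C$, and $\sum_{|j|\le10m}\rho(j)^2\le C$ by Parseval's identity. The variances and the squared biases above are then at most $C/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weighted} (b)]
Write $f(t)=\sum_{h\ge0}f_h\cos(\pi ht)$. As $f$ is Lipschitz, $\sum_hh^2f_h^2<\infty$. Hence $\sum_h|f_h|<\infty$ and $\sum_{h>m}|f_h|\le Cm^{-1/2}$. It follows that
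\[
\sum_{h=0}^mf_h\rho(h)=\sum_k\mu_kf(t_k)+O(m^{-1/2})=V(f)+O(n^{-1/4}).
\]
By Lemma \ref{pilot} (ii), $\sum_{h=0}^mf_h\hat\rho(h)=V(f)+O_P(n^{-1/4})$. This estimator does not depend on $A$, and $\mathbf P(1/A\le|b|\le A)\to1$ as $A\to\infty$.
\end{proof}

\subsection{The convolution of the periodogram}

The next proposition shows that the convolution of the squared coefficients reproduces that of the coefficients, up to a scalar factor.

\begin{proposition}\label{key}
Let $\sqrt n\le m\le n^{3/4}$, $H_*\le H\le m$ and $\alpha^2\le16H^\gamma$. With $g$ as in \eqref{window}, put $\beta=\sum_hg_h\rho(h)\cos(\pi h\tau)$ and $d=H^{\gamma-1/2}m^{-1/2}$. Then
\[
\big\|B_{m,H}(P)-4(b^2+\beta)(U_{2m}-U_m)\big\|\le C(d+\varepsilon).
\]
Moreover $|\beta|\le C_1H^{\gamma-1}$, where $C_1$ depends only on $\gamma$ and $\tau$.
\end{proposition}

\begin{proof}
Lemma \ref{cov} gives $\sum_h|g_h\rho(h)|\le C_1H^{\gamma-1}$, and hence the bound on $\beta$. Call a term \emph{negligible} if its $L^2$ norm is at most $C(d+\varepsilon)$. The assumptions imply
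\[
\alpha^2/m\le Cd,\qquad\eta^2\alpha^2/m\le Cd^2 .
\]
In particular, the sums in Lemma \ref{diag} are negligible. Since $\sum_h|g_h|\le C$, a bound that holds for each lag $h$ is preserved by summation against $g_h$.

Replacing $b_l$ by $b$ changes $P_lP_{l+h}$ by at most $C\alpha^{5/2}/n$ in $L^2$. As $m\le n^{3/4}$, this is at most $C\alpha^2/m$, and hence negligible. By \eqref{Pexp}, we may then write
\[
P_l=M+R_{ll}+\zeta_l,\qquad\zeta_l=2b\xi_l+\wick{\xi_l^2}.
\]

We first remove $M$. Since $\sum_hg_h=0$, its whole contribution to $B_{m,H}(P)$ is
\[
M\sum_k\Big(\sum_hg_hw_{k-h}\Big)(R_{kk}+\zeta_k).
\]
By \eqref{gprop}, the inner sum is $O(1/(mH))$, and it vanishes unless $k$ is within $H$ of $m$, $2m$ or $4m$. The contribution is thus $O(\alpha/m)$ in $L^2$, which is negligible.

We next remove $R_{ll}$. By \eqref{S1}, $\sum_lw_lR_{ll}R_{l+h,l+h}=O(\eta^2)$. The sums $\sum_lw_lR_{ll}\zeta_{l+h}$ and $\sum_lw_lR_{l+h,l+h}\zeta_l$ are negligible by Lemma \ref{diag}.

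It remains to study $B_{m,H}(\zeta)$. Only pairs $l$ and $k=l+h\ne l$ occur, and for them $\Sigma_{lk}=S_{lk}$. The product formula for Wick powers reads
\begin{align*}
\zeta_l\zeta_k&=4(b^2+S_{lk})\wick{\xi_l\xi_k}+(4b^2S_{lk}+2S_{lk}^2)+4bS_{lk}(\xi_l+\xi_k)\\
&\qquad+2b\big(\wick{\xi_l^2\xi_k}+\wick{\xi_l\xi_k^2}\big)+\wick{\xi_l^2\xi_k^2}.
\end{align*}
We sum it against $w_lg_h$. The second line is negligible by Lemma \ref{conv} (ii). In the first line, insert $S_{lk}=\rho(h)+R_{lk}$.
\begin{itemize}
\item The deterministic terms without $R_{lk}$ vanish, because $\sum_lw_l=0$. The other deterministic terms are $O(m^{-1/2}+\eta^2)$, by \eqref{S3} and \eqref{S1}.
\item The random terms containing $R_{lk}$ are negligible by Lemma \ref{diag}.
\item By \eqref{S3}, the term $4b\rho(h)(\xi_l+\xi_k)$ contributes at most $CH^{\gamma-1}(\alpha/m)^{1/2}\le Cd$.
\end{itemize}
What is left is
\[
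\sum_{l,h}w_lg_h'\wick{\xi_l\xi_{l+h}},\qquad g_h'=4(b^2+\rho(h))g_h .
\]
The sequence $g'$ is even, $|g_h'|\le C/H$ and $\check g'(\tau)=4(b^2+\beta)$. Lemma \ref{conv} (i) completes the proof.
\end{proof}

\subsection{The estimator}

Take the bandwidths \eqref{levels} with $\kappa=2$, and choose $H_0\ge H_*$ so large that $C_1H_0^{\gamma-1}\le1/(2A^2)$. Let $\beta_j$ be the value of $\beta$ for $H=H_j$. Then $b^2+\beta_j\ge1/(2A^2)$. If $H_j\le m_0$, define $\hat\beta_j$ by replacing $\rho(h)$ with $\hat\rho(|h|)$ in $\beta_j$. Otherwise put $\hat\beta_j=0$. Our estimator is
\[
\widehat V_A=\hat\rho(0)+\sum_{j<J}\frac{B_{m_j,H_j}(P)}{4(\hat q+\hat\beta_j)} .
\]
It is a function of the cosine likelihood alone.

\begin{proposition}
The upper bounds in Theorem \ref{main} {\bf (b)} hold.
\end{proposition}

\begin{proof}
Write $r=r_{n,2}$ and $B_j=B_{m_j,H_j}(P)$. By \eqref{sum},
\begin{equation}\label{slack}
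\sum_{j\ge0}\varepsilon_{m_j}\le C\max\{n^{-1/4},\,n^{-2(1-\gamma)/3}\}\le Cr .
\end{equation}
Since $m_J\le Cn^{2/3}$, Proposition \ref{key} applies to every $j<J$. Together with Lemma \ref{pilot} (i) and \eqref{UV}, it gives
\[
\hat\rho(0)+\sum_{j<J}\frac{B_j}{4(b^2+\beta_j)}=U_{m_J}+O_P(r)=V+O_P(r).
\]
It also gives $\sum_{j<J}\|B_j\|\le C(n^{-(1-\gamma)/2}+r)$.

We now replace the denominators by their estimators. Put $\delta=n^{-(1-\gamma)/6}$. By Lemma \ref{pilot} (ii), we have $|\hat\beta_j-\beta_j|\le C\delta$ for all $j$ with $H_j\le m_0$, outside an event of probability at most $CJn^{-(1-\gamma)/6}\to0$. For the other $j$, we have $|\beta_j|\le C_1m_0^{\gamma-1}\le C\delta$. Further, $\hat q-b^2=o_P(\delta)$. With probability tending to one, the replacement therefore changes the sum by at most
\[
C\delta\sum_{j<J}|B_j|=O_P\big(n^{-2(1-\gamma)/3}+r\big)=O_P(r),
\]
where we used \eqref{slack}. Hence $\widehat V_A-V=O_P(r)$, uniformly over $c\in\mathcal C_\gamma$ and $1/A\le|b|\le A$.

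Finally, we choose $A$ from the periodogram as $\hat A=\lceil2+2\hat q+2/\hat q\rceil$. Suppose that $|b|$ lies in a fixed compact subset of $(0,\infty)$. With probability tending to one, $b^2/2\le\hat q\le2b^2$. On this event, $\hat A$ lies in a fixed finite set of integers and $1/\hat A\le|b|\le\hat A$. A union bound over these integers gives $\widehat V_{\hat A}-V=O_P(r)$. Since $v_0\ne0$ almost surely, the same holds without conditioning on $v_0$.
\end{proof}

\begin{remark}
The upper bounds of this section use only that $v_0$ is independent of the other variables and has a fixed law with no atom at $0$. In particular, when the initial observation is free of noise, the rate in Theorem \ref{main} {\bf (b)} is attained by adding a non-zero constant to $Y_0$ before forming the cosine likelihood.
\end{remark}

\section{Concluding Remark}\label{sec:conc}

On $\mathcal C_\gamma$, no function of the adjusted likelihood improves on the rate of a bias-corrected SIML-type estimator. The unadjusted likelihood allows a strictly better rate, and it does so only because of the initial noise. We have not determined the exact logarithmic factors at $\gamma=4/7$ and $\gamma=2/3$. We have also left open the cases of an unknown burst time and of a volatility that depends on $W$.

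\begin{thebibliography}{99}

\bibitem{ANW} J.~Akahori, R.~Namba and A.~Watanabe, \emph{Volatility estimation from a view point of entropy}, arXiv:2410.15307 (2024).

\bibitem{BSLLC} D.~A.~Barmherzig, J.~Sun, P.-N.~Li, T.~J.~Lane and E.~J.~Cand\`es, \emph{Holographic phase retrieval and reference design}, Inverse Problems {\bf 35} (2019), 094001.

\bibitem{C} J.~Chen, \emph{Optimal rate of convergence for finite mixture models}, Ann. Statist. {\bf 23} (1995), 221--233.

\bibitem{COR} K.~Christensen, R.~Oomen and R.~Ren\`o, \emph{The drift burst hypothesis}, J. Econometrics {\bf 227} (2022), 461--497.

\bibitem{CP} S.~Clinet and Y.~Potiron, \emph{Efficient asymptotic variance reduction when estimating volatility in high frequency data}, J. Econometrics {\bf 206} (2018), 103--142.

\bibitem{G} D.~Gabor, \emph{A new microscopic principle}, Nature {\bf 161} (1948), 777--778.

\bibitem{GJ} A.~Gloter and J.~Jacod, \emph{Diffusions with measurement errors. I. Local asymptotic normality}, ESAIM Probab. Stat. {\bf 5} (2001), 225--242.

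\bibitem{HES} K.~Huang, Y.~C.~Eldar and N.~D.~Sidiropoulos, \emph{Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms}, IEEE Trans. Signal Process. {\bf 64} (2016), 6105--6117.

\bibitem{J} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{KSK} N.~Kunitomo, S.~Sato and D.~Kurisu, \emph{Separating Information Maximum Likelihood Method for High-Frequency Financial Data}, Springer, 2018.

\bibitem{MM} P.~Malliavin and M.~E.~Mancino, \emph{A Fourier transform method for nonparametric estimation of multivariate volatility}, Ann. Statist. {\bf 37} (2009), 1983--2010.

\bibitem{O} R.~Okamoto, \emph{Limit theorems and bias correction for the initial-noise-adjusted SIML estimator}, arXiv:2611.20543 (2026).

\bibitem{R} M.~Rei\ss, \emph{Asymptotic equivalence for inference on the volatility from noisy observations}, Ann. Statist. {\bf 39} (2011), 772--802.

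\bibitem{T} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{X} D.~Xiu, \emph{Quasi-maximum likelihood estimation of volatility with high frequency data}, J. Econometrics {\bf 159} (2010), 235--250.

\end{thebibliography}

\end{document}
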